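# Focused estimation of the inverse of a large noisy matrix: How far the Minimum Expected Loss estimator can be improved

Claude

*Autonomous unpublished manuscript*

## Abstract

The entries of a matrix inverse are rational functions whose common denominator is the determinant. We study their Minimum Expected Loss (MELO) estimator, with the squared-denominator weight of Ramírez-Hassan and Correa-Giraldo (2018), when an $n\times n$ matrix $A$ is observed with independent $\mathcal N(0,\sigma^2)$ errors and $\sigma$ is known. Risk is $\sigma^2$ times the mean squared Frobenius error. We let $n\to\infty$ over the matrices with $\sigma^2\|A^{-1}\|_F^2\le\tau$ and $\sigma\|A^{-1}\|_{op}\le\epsilon_n$, where $\epsilon_n\to0$ and $n\epsilon_n^2\to\infty$. The minimax risk over all estimators tends to $\tau^2-\tau^3/3$ for $\tau\le1$, and to $\tau-1/3$ for $\tau\ge1$. The maximum risk of the MELO tends to $\tau^2/(1-\tau)$ for $\tau\le1/2$, and to $\tau$ for $\tau\ge1/2$. This maximum risk can therefore be reduced by a factor as large as $12/5$, and by no more. One estimator attains the minimax risk for every $\tau$. It is an explicit average of MELO estimators over powers of the likelihood.

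## 1 Introduction

Many econometric quantities are obtained by inverting an estimated matrix. The structural coefficients of an exactly identified system are a leading case. The *plug-in* inverse has infinite mean squared error under Gaussian noise, because the estimated determinant can be close to zero.

Ramírez-Hassan and Correa-Giraldo (2018) propose to estimate a rational function by its posterior mean weighted by the squared denominator. They show, under regularity conditions and in fixed dimension, that this Minimum Expected Loss (MELO) estimator is asymptotically efficient, and they give a delta-method formula for its variance. Their simulations favor it over the plug-in approach in small and noisy samples. These results leave open how much error is unavoidable when the noise does not become negligible, and how close the MELO comes to that amount.

We answer both questions for the inverse of a large square matrix $A$ with independent Gaussian errors of known variance $\sigma^2$. The answer depends on $\tau=\sigma^2\|A^{-1}\|_F^2$. Our limits concern matrices whose smallest singular value is large relative to $\sigma$, so the difficulty comes from the number of parameters. On our scale the delta-method variance is $\tau^2$, and the estimator that always reports zero has risk $\tau$.

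Our main result is a lower bound. In the worst case, no estimator has limiting risk below
$$
R(\tau)=\begin{cases}\tau^2-\tau^3/3,&\tau\le1,\\ \tau-1/3,&\tau\ge1.\end{cases}\tag{1}
$$
The bound covers every prior and every weighting function, and its proof uses matrices with singular values on many different scales. We construct an estimator that attains it without knowledge of $\tau$. The corresponding limit for the MELO is
$$
M(\tau)=\begin{cases}\tau^2/(1-\tau),&\tau\le1/2,\\ \tau,&\tau\ge1/2.\end{cases}\tag{2}
$$
For $0<\tau\le1/2$ the MELO has this limiting risk for every spectrum, so the improvement is not confined to a worst case. In the same range, the delta-method formula overstates the total variance of the MELO by the factor $1/(1-\tau)$.

The MELO approach is due to Zellner (1978), and the variance formula follows Efron (2015). Efromovich and Koltchinskii (2001) and Hoffmann and Reiss (2008) obtain rates for recovering a smooth function when the operator in an inverse problem is noisy. The closest work on our target is Etter and Ying (2021), who improve the plug-in inverse of a nonsymmetric matrix by shifting it, most simply by a scalar multiple of itself. We show that for $\tau<1$ even the best multiple has limiting loss $\tau^2>R(\tau)$. Ledoit and Péché (2011) derive optimal eigenvalue shrinkage for covariance matrices and their inverses. Bun et al. (2016), Troiani et al. (2022) and Pourkamali and Macris (2024) study rotationally invariant estimation of the matrix itself under additive noise. The first step of our lower bound, a reduction to estimators that keep the observed singular vectors, is standard in that literature. To our knowledge, neither (1) nor (2) has been obtained before.

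Section 2 states the results. Section 3 evaluates them numerically, Section 4 gives two applications, and Section 5 concludes. The proofs are in the Appendix.

## 2 Theoretic framework

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $\|\cdot\|_{op}$ for the operator norm. The function of interest is $A^{-1}=\operatorname{adj}(A)/\det(A)$. Set
$$
r(\hat\Omega,A)=\sigma^2E_A\|\hat\Omega-A^{-1}\|^2,\qquad \tau_A=\sigma^2\|A^{-1}\|^2,\qquad \epsilon_A=\sigma\|A^{-1}\|_{op}.
$$

### 2.1 Assumptions

**A. Likelihood.** We observe $Y=A+\sigma G$. The real $n\times n$ matrix $A$ is invertible, $\sigma>0$ is known, and the entries of $G$ are independent standard normal variables.

The linear term of $Y^{-1}-A^{-1}$ is $-\sigma A^{-1}GA^{-1}$. Hence the total delta-method variance, on the scale of $r$, is $\tau_A^2$.

**B. Prior density and weighting function.** The prior on $A$ is flat, and the weight is $\det(A)^2$.

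Let $E_v$ denote posterior expectation when the likelihood is raised to the power $v>0$. Under this posterior, $A$ is distributed as $Y+\sigma v^{-1/2}G$ with $Y$ fixed. Define
$$
\hat\Omega_v=\frac{E_v[\det(A)^2A^{-1}]}{E_v[\det(A)^2]}.
$$
The MELO estimator is $\hat\Omega_1$. Our proposal is
$$
\hat\Omega^\star=\int_0^\infty\hat\Omega_v\,\nu(v)\,dv,\qquad \nu(v)=\frac{2}{(1+v)^3}.\tag{3}
$$

**C. Sequences of models.** A sequence of triples $(n,\sigma,A)$ is *regular with limit $\tau$* if $\epsilon_A\to0$ and $\tau_A\to\tau\in(0,\infty)$.

Since $\tau_A\le n\epsilon_A^2$, this forces $n\to\infty$. Assumptions **A** and **B** hold throughout. Condition **C** is imposed only where stated.

### 2.2 Risk of the MELO and the minimax bound

**Proposition 2.1.** *For every $v>0$ and invertible $Y$,*
$$
\hat\Omega_v=\int_0^\infty(Y^TY+\sigma^2tI)^{-1}Y^Tf_v(t)\,dt,\qquad f_v(t)\propto e^{-vt}\det(Y^TY+\sigma^2tI),\tag{4}
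$$
*where $f_v$ is a probability density. Moreover, for all $v,v'>0$,*
$$
\sigma^2\langle\hat\Omega_v,\hat\Omega_{v'}\rangle\le\min\{v,\ v',\ \sigma^2\|Y^{-1}\|^2\}.\tag{5}
$$

Proof: See Appendix 6.1.

Thus the MELO is a mixture of ridge inverses, and it can be computed from one singular value decomposition without posterior simulation. Inequality (5) gives $\sigma\|\hat\Omega_1\|\le1$ in every dimension. It also allows the estimators $\hat\Omega_v$ to be combined, which leads to the following bounds.

**Proposition 2.2.** *There is a bounded nondecreasing function $\eta$, with $\eta(e)\to0$ as $e\to0$, such that for every $n$, $\sigma$ and invertible $A$,*
$$
r(\hat\Omega^\star,A)\le\{1+\eta(\epsilon_A)\}R(\tau_A),\qquad r(\hat\Omega_1,A)\le\{1+\eta(\epsilon_A)\}M(\tau_A).
$$

Proof: See Appendix 6.3.

In particular, both estimators have risk at most $(1+o(1))\tau_A^2$ whenever $\tau_A\to0$, whatever the dimension. The next result shows that both curves are exact.

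**Proposition 2.3.** *Fix $\tau>0$, and let $\epsilon_n\to0$ with $n\epsilon_n^2\to\infty$. Let $\mathcal A_n$ be the set of invertible $n\times n$ matrices with $\tau_A\le\tau$ and $\epsilon_A\le\epsilon_n$. Then*
$$
\lim_{n\to\infty}\inf_{\hat\Omega}\sup_{A\in\mathcal A_n}r(\hat\Omega,A)=\lim_{n\to\infty}\sup_{A\in\mathcal A_n}r(\hat\Omega^\star,A)=R(\tau),
$$
*where the infimum is over all estimators. For the MELO,*
$$
\lim_{n\to\infty}\sup_{A\in\mathcal A_n}r(\hat\Omega_1,A)=M(\tau).
$$

Proof: See Appendix 6.4.

To read the formula, write $R(\tau)=\tau-\gamma(\tau)$, where
$$
\gamma(\tau)=\int_0^\tau(1-u)_+^2\,du.\tag{6}
$$
The least favorable matrices have blocks of singular values on widely separated scales. Suppose that the blocks with larger singular values contribute $u$ to $\tau_A$. Then, as the contributions of the blocks become small, at most a fraction $(1-u)_+^2$ of the next block's contribution can be recovered. Widely dispersed spectra play a related role in minimax covariance estimation (Takemura and Sheena, 2005).

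**Corollary 2.4.** *In the setting of Proposition 2.3, the ratio of the maximum risk of the MELO to the minimax risk has a limit in $(1,12/5]$. The limit equals $12/5$ exactly when $\tau=1/2$.*

Proof: See Appendix 6.5.

We next consider frequentist variability. The total variance of the MELO, and the estimate of it given by Proposition 2.6 of Ramírez-Hassan and Correa-Giraldo (2018), are on our scale
$$
S=\sigma^2E\|\hat\Omega_1-E\hat\Omega_1\|^2,\qquad \hat S=\sigma^4\sum_{k,l}\Big\|\frac{\partial\hat\Omega_1}{\partial Y_{kl}}\Big\|^2.
$$

**Proposition 2.5.** *Consider any regular sequence with limit $\tau$.*

*(a) If $\tau\le1/2$, then $\sigma\|\hat\Omega_1-Y^{-1}\|\xrightarrow{p}0$, and*
$$
r(\hat\Omega_1,A)\to\frac{\tau^2}{1-\tau},\qquad S\to\frac{\tau^2}{1-\tau},\qquad \hat S\xrightarrow{p}\frac{\tau^2}{(1-\tau)^2}.
$$

*(b) If $\tau<1$, then $\min_{c\in\mathbb R}\sigma^2\|cY^{-1}-A^{-1}\|^2\xrightarrow{p}\tau^2$.*

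Proof: See Appendix 6.6.

For $\tau\le1/2$, then, the determinant weight removes the heavy tails of the plug-in estimator but leaves its typical loss unchanged. In (b) the multiplier may depend on both $Y$ and $A$. The risk of $\hat\Omega^\star$ is asymptotically below this benchmark by at least $\tau^3/3$.

Finally, our proposal tolerates an estimated noise level.

**Proposition 2.6.** *Let $\hat\sigma^2\sim\sigma^2\chi^2_d/d$ be independent of $Y$, and let $\tilde\Omega$ be the estimator (3) computed with $\hat\sigma$ in place of $\sigma$. Then $\sigma^2E\|\tilde\Omega-\hat\Omega^\star\|^2\to0$ as $d\to\infty$, uniformly in $n$, $\sigma$ and $A$. Hence $\tilde\Omega$ also attains $R(\tau)$ in Proposition 2.3 if $d\to\infty$.*

Proof: See Appendix 6.7.

## 3 Numerical illustration

Table 1 evaluates the limits in Proposition 2.3. The entries come from the formulas and are not simulations.

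**Table 1.** Limiting maximum risks.

| $\tau$ | Delta-method variance $\tau^2$ | MELO, $M(\tau)$ | Minimax, $R(\tau)$ | $M/R$ |
|---|---|---|---|---|
| 0.10 | 0.0100 | 0.0111 | 0.0097 | 1.15 |
| 0.25 | 0.0625 | 0.0833 | 0.0573 | 1.45 |
| 0.50 | 0.2500 | 0.5000 | 0.2083 | 2.40 |
| 0.75 | 0.5625 | 0.7500 | 0.4219 | 1.78 |
| 1.00 | 1.0000 | 1.0000 | 0.6667 | 1.50 |
| 2.00 | 4.0000 | 2.0000 | 1.6667 | 1.20 |

The room for improvement is largest at intermediate noise. For small $\tau$ the MELO is nearly optimal. For large $\tau$ every estimator does badly in the worst case, since none improves on the zero estimator by more than $1/3$.

## 4 Applications

### 4.1 Structural model with many equations

Consider the reduced form $y_i=Az_i+e_i$, $i=1,\dots,N$, with $n$ endogenous variables and $n$ exogenous shifters. Assume that the $e_i$ are independent $\mathcal N(0,I)$ vectors and that $\sum_iz_iz_i^T=NI$. The least squares estimator is sufficient, and it satisfies **A** with $\sigma^2=1/N$.

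If each structural equation contains one shifter of its own, with coefficient normalized to one, the structural matrix is $A^{-1}$. For $n=2$ this is the supply and demand system of Ramírez-Hassan and Correa-Giraldo (2018), without intercepts and normalized on the shifters rather than on quantity. The number $\tau_A$ is the trace of the inverse of the concentration matrix $NA^TA$.

For example, let $A$ be orthogonal, so that each reduced-form equation has signal to noise ratio one. If $n/N\to1/2$, the sequence is regular with limit $1/2$. The mean squared error per equation is $r/\tau_A$. For the MELO it tends to $1$, which is also the error of reporting zero for every coefficient. For $\hat\Omega^\star$ it is at most $5/12+o(1)$. The delta-method formula reports twice the true total variance of the MELO.

### 4.2 Noisy linear systems

Suppose that we want to solve $Ax=b$ after observing $Y$ and $b$, where $b$ is independent of $Y$ and $Ebb^T=I$. This is the isotropic Frobenius setting of Etter and Ying (2021), with Gaussian noise. The mean squared error of the solution $\hat\Omega(Y)b$ is $r(\hat\Omega,A)/\sigma^2$. Proposition 2.3 therefore gives the best asymptotic guarantee over $\mathcal A_n$ for solutions that are linear in $b$, and $\hat\Omega^\star b$ attains it.

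## 5 Concluding remarks

For the inverse of a large Gaussian matrix, we have determined how far the squared-denominator MELO is from optimal over the classes $\mathcal A_n$. Averaging it over powers of the likelihood closes the gap.

The results have limits. The noise is homoskedastic, so a general unknown error covariance is not covered. For $\tau>1/2$ we compare maximum risks and do not claim pointwise dominance. The lower bound uses ill-conditioned matrices, and a bound on the condition number may permit a smaller risk. Finally, if the restriction on $\epsilon_A$ is dropped, the lower bound remains valid, but Proposition 2.2 matches it only up to a universal constant. We do not know whether $R(\tau)$ remains exact in that case.

## 6 Appendix

Replacing $(A,Y,\hat\Omega)$ by $(A/\sigma,Y/\sigma,\sigma\hat\Omega)$, we take $\sigma=1$. The singular values $s_k$ of $Y$ are almost surely positive and distinct. For $t\ge0$ put
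$$
Q_t=(Y^TY+tI)^{-1},\qquad \tilde Q_t=(YY^T+tI)^{-1},\qquad B_t=Q_tY^T,
$$
$$
m(t)=\operatorname{tr}Q_t=\operatorname{tr}\tilde Q_t,\qquad V=m(0)=\|Y^{-1}\|^2.
$$
Let $\phi(x)=x/(1+x)$, with $\phi(\infty)=1$, and write $\partial_{kl}=\partial/\partial Y_{kl}$.

### 6.1 Proof of Proposition 2.1

Expand $\det(Y+v^{-1/2}G)$ as a signed sum of products of a minor of $v^{-1/2}G$ and the complementary minor of $Y$. Different minors of $G$ are orthogonal in $L^2$, and a $j\times j$ minor has second moment $j!$.

Let $c_j$ be the sum of the squared minors of $Y$ of order $n-j$. By the Cauchy–Binet formula, $c_j$ is the coefficient of $t^j$ in $p(t)=\det(Y^TY+tI)$. Therefore
$$
E_v[\det(A)^2]=\sum_{j=0}^nj!\,v^{-j}c_j=v\int_0^\infty e^{-vt}p(t)\,dt.
$$
Integral formulas of this kind are known in random matrix theory; see, for example, Fyodorov and Khoruzhenko (2007). Apply $\partial_{kl}$ to both sides. The left side gives $2E_v[\det(A)^2(A^{-1})_{lk}]$, while $\partial_{kl}p(t)=2p(t)(B_t)_{lk}$. This proves (4).

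Since $p'/p=m$, we have $f_v'=(m-v)f_v$. Integrating this identity gives $\int mf_v=v-f_v(0)$. As $m\le V$, it follows that
$$
\int mf_v\le\min\{v,V\}.\tag{7}
$$
The matrices $B_t$ share their singular vectors and have singular values $s_k/(s_k^2+t)$. Comparing term by term,
$$
\langle B_t,B_{t'}\rangle\le\min\{m(t),m(t')\},\qquad \|B_t-B_{t'}\|^2\le|m(t)-m(t')|.\tag{8}
$$
The second inequality uses $s^2|t-t'|\le(s^2+t)(s^2+t')$. Integrating the first against $f_v(t)f_{v'}(t')$ and using (7) proves (5). $\square$

### 6.2 Auxiliary results

The estimators satisfy $\hat\Omega(UYW^T)=W\hat\Omega(Y)U^T$ for orthogonal $U$ and $W$. So we may assume that $A=\operatorname{diag}(a_1,\dots,a_n)$ with $a_i>0$. Then $Y^T$ has the same law as $Y$. Conjugation by diagonal sign matrices shows that $EQ_t$ and $EB_t$ are diagonal for $t>0$. Put
$$
\mu(t)=Em(t),\qquad F(w)=\sum_i\frac1{a_i^2+w}.
$$

We use four standard Gaussian facts. For a smooth Lipschitz function $h$ of $G$:

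- $E[G_{kl}h]=E[\partial_{kl}h]$ (integration by parts).
- $\operatorname{Var}h\le E\|\nabla h\|^2$ (Poincaré inequality).
- If $\|\nabla h\|\le\ell$, then $P(h-Eh>x)\le e^{-x^2/(2\ell^2)}$ for $x>0$ (concentration).

The fourth is Gordon's comparison inequality, in the form of Thrampoulidis et al. (2015, Theorem 3), applied to two unit spheres. For independent standard normal vectors $g,g'$ and every real $c$, it states that
$$
P\Big(\min_{\|x\|=1}\|(A+G)x\|<c\Big)\le2P\Big(\min_{\|x\|=1}\{\|Ax+g\|+x^Tg'\}\le c\Big).\tag{9}
$$

Part (b) of the next lemma is a version of the information-plus-noise equation of Dozier and Silverstein (2007) and Hachem et al. (2007). We need a relative error that is uniform in $n$ and $A$. We derive it by the usual Gaussian method (Pastur and Shcherbina, 2011).

**Lemma 6.1.** *Let $t\ge6$, and drop the argument $t$ from $Q,B,m,\mu$. Put $q_i=EQ_{ii}$, $\kappa=t/(t-1)$ and $w=t(1+\mu)^2$. Then:*

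*(a) $\|\nabla\log m\|\le t^{-1/2}$, and*
$$
\operatorname{Var}Q_{ij}\le\kappa q_iq_j/t,\qquad \operatorname{Var}B_{ij}\le\kappa q_iq_j,\qquad \operatorname{Var}m\le\kappa\mu^2/t.
$$

*(b) $\dfrac{q_i}{1+\mu}=\dfrac{1+\theta_i}{a_i^2+w}$, where $|\theta_i|\le6/t$.*

*(c) $\|EB-A^{-1}\|^2\le9w^2\epsilon_A^4\tau_A$.*

*(d) $|E\langle B,A^{-1}\rangle-\phi(\mu)|\le2\epsilon_A\mu/\sqrt t$ and $\operatorname{Var}\langle B,A^{-1}\rangle\le2\tau_A/t^2$.*

*Proof.* Direct differentiation gives
$$
\partial_{kl}Q_{ij}=-Q_{il}B_{jk}-B_{ik}Q_{lj},\qquad \partial_{kl}B_{ij}=tQ_{il}\tilde Q_{kj}-B_{ik}B_{lj}.\tag{10}
$$
We also have $tQ^2+BB^T=Q$ and $t\tilde Q^2+B^TB=\tilde Q$. The triangle and Cauchy–Schwarz inequalities then give
$$
\|\nabla Q_{ij}\|^2\le Q_{ii}Q_{jj}/t,\qquad \|\nabla B_{ij}\|^2\le Q_{ii}\tilde Q_{jj}.
$$
In particular $\|\nabla m\|\le m/\sqrt t$. The Poincaré inequality gives $\operatorname{Var}Q_{ii}\le EQ_{ii}^2/t$, so $EQ_{ii}^2\le\kappa q_i^2$. Likewise $E\tilde Q_{ii}^2\le\kappa q_i^2$ and $Em^2\le\kappa\mu^2$. Applying the Poincaré and Cauchy–Schwarz inequalities again proves (a).

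Let $b_i=EB_{ii}$. We have the identities
$$
B_{ii}=a_iQ_{ii}+\sum_lG_{il}Q_{li},\qquad 1-tQ_{ii}=a_iB_{ii}+\sum_kB_{ik}G_{ki}.
$$
Integration by parts and (10) turn them into
$$
(1+\mu)b_i=a_iq_i-\operatorname{Cov}(m,B_{ii})-E(QB)_{ii},
$$
$$
1-a_ib_i=t(1+\mu)q_i+t\operatorname{Cov}(m,Q_{ii})-E(BB^T)_{ii}.
$$
By (a), the two covariances are at most $2\mu q_i/\sqrt t$ and $2\mu q_i/t$ in absolute value. Also $|(QB)_{ii}|\le(Q_{ii}\tilde Q_{ii}/t)^{1/2}$ and $0\le(BB^T)_{ii}\le Q_{ii}$. Thus
$$
(1+\mu)b_i=q_i(a_i+\rho_i),\qquad 1-a_ib_i=t(1+\mu)q_i(1+\rho_i'),\tag{11}
$$
with $|\rho_i|\le2(1+\mu)/\sqrt t=2\sqrt w/t$ and $|\rho_i'|\le2/t$. Eliminating $b_i$,
$$
1+\mu=q_i\{a_i^2+w+a_i\rho_i+w\rho_i'\}.
$$
Since $|a_i\rho_i+w\rho_i'|\le3(a_i^2+w)/t$ and $t\ge6$, this proves (b).

By (b) and (11), $0\le1-a_ib_i\le3w/(a_i^2+w)\le3w\epsilon_A^2$. Dividing by $a_i$, squaring and summing proves (c).

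For (d), divide the first equation of (11) by $a_i(1+\mu)$ and sum over $i$. This gives the bound on the mean. By (10), the derivative of $B$ in a direction $X$ is $tQX^T\tilde Q-BXB$, whose norm is at most $5\|X\|/(4t)$. The Poincaré inequality gives the bound on the variance. $\square$

**Lemma 6.2.** *Along a sequence of models, let $t\to\infty$ be deterministic. Suppose that $F(ct)\to u<\infty$ for every fixed $c>0$. Then $\phi(\mu(t))\to\min\{u,1\}$ and $m(t)/\mu(t)\xrightarrow{p}1$.*

*Proof.* Summing Lemma 6.1(b) gives $\phi(\mu)=(1+O(1/t))F(w)$. Since $w\ge t$ and $F$ is decreasing, $\limsup\phi(\mu)\le\min\{u,1\}$. Suppose that a subsequence has a smaller limit. Along it $\mu$ is bounded, so $t\le w\le ct$ for some $c$. Then $\phi(\mu)\to u$, a contradiction. The last claim follows from Lemma 6.1(a). $\square$

The threshold $\tau=1$ in the next lemma is the familiar spectral boundary for deformed random matrices; see Bordenave and Capitaine (2016).

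**Lemma 6.3.** *Consider a regular sequence with limit $\tau$. Put $\bar V=\tau/(1-\tau)$ if $\tau<1$, and $\bar V=\infty$ otherwise. Fix $v>0$, and put $\bar v=\min\{v,\bar V\}$ and $t_0=1/\epsilon_A$. Then:*

*(a) $\mu(t_0)\to\bar V$, $m(t_0)\xrightarrow{p}\bar V$ and $V\xrightarrow{p}\bar V$.*

*(b) $\int|m-\bar v|f_v\xrightarrow{p}0$.*

*(c) If a sequence $t'\ge0$ satisfies $m(t')\xrightarrow{p}\bar v$, then $\|\hat\Omega_v-B_{t'}\|\xrightarrow{p}0$.*

*(d) $\langle\hat\Omega_v,A^{-1}\rangle\to\phi(\bar v)=\min\{\phi(v),\tau\}$ in probability and in mean.*

*Proof.* (a) We have $\tau_A/(1+c\epsilon_A)\le F(ct_0)\le\tau_A$, so Lemma 6.2 gives the first two limits. Since $V\ge m(t_0)$, the third follows if $\tau\ge1$.

Let $\tau<1$ and fix $\beta\in(\sqrt\tau,1)$. The variable $\|A^{-1}g\|^2$ has mean $\tau_A$ and variance at most $2\tau_A\epsilon_A^2$. Also $E(g^TA^{-1}g')^2=\tau_A$. So, with probability tending to one,
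$$
\|A^{-1}g\|\le\beta,\qquad\|A^{-1}g'\|\le\beta,\qquad|g^TA^{-1}g'|\le\epsilon_A^{-1/2}.
$$
On this event, take a unit vector $x$ and put $z=Ax+g$. Since $x=A^{-1}z-A^{-1}g$, we have $\|z\|\ge(1-\beta)/\epsilon_A$, and
$$
\|z\|+x^Tg'\ge(1-\beta)\|z\|-\epsilon_A^{-1/2}\ge(1-\beta)^2/\epsilon_A-\epsilon_A^{-1/2}.
$$
By (9), $\min_ks_k\ge(1-\beta)^2/(2\epsilon_A)$ with probability tending to one. The third limit now follows from $m(t_0)\le V\le(1+t_0/\min_ks_k^2)\,m(t_0)$.

(b) Fix $\zeta\in(0,\bar v)$. By (a), with probability tending to one there is a $T>t_0$ with $m(T)=\bar v-\zeta$. The function $m$ is decreasing and $tm(t)$ is increasing. Hence $m(t)\ge(\bar v-\zeta)/(1+\zeta)$ for $t\le(1+\zeta)T$.

For $t\ge T$ we have $f_v'/f_v\le-\zeta$, so $f_v(t+\zeta T)\le e^{-\zeta^2T}f_v(t)$. The mass of $f_v$ beyond $(1+\zeta)T$ is therefore at most $e^{-\zeta^2t_0}$, and
$$
\int(\bar v-m)_+f_v\le\bar v-\frac{\bar v-\zeta}{1+\zeta}+\bar ve^{-\zeta^2t_0}.
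$$
As $\zeta$ is arbitrary, the left side tends to zero in probability. By (7) and (a),
$$
\int|m-\bar v|f_v\le2\int(\bar v-m)_+f_v+\min\{v,V\}-\bar v\xrightarrow{p}0.
$$

(c) Jensen's inequality and (8) give $\|\hat\Omega_v-B_{t'}\|^2\le\int|m(t)-m(t')|f_v(t)\,dt$. Now use (b).

(d) The function $\mu$ is continuous and decreases to zero. Choose a deterministic $t'\ge t_0$ with $\mu(t')=\min\{v,\mu(t_0)\}$. Then $\mu(t')\to\bar v$. Lemma 6.1(a) and (d) give $m(t')\xrightarrow{p}\bar v$ and $\langle B_{t'},A^{-1}\rangle\xrightarrow{p}\phi(\bar v)$. Part (c) transfers this limit to $\hat\Omega_v$. Convergence in mean follows from $|\langle\hat\Omega_v,A^{-1}\rangle|\le\sqrt{v\tau_A}$. $\square$

### 6.3 Proof of Proposition 2.2

We have $\int_x^\infty\nu=(1+x)^{-2}$. Integrating (5) against $\nu(v)\nu(v')$ gives
$$
\|\hat\Omega^\star\|^2\le\int_0^V(1+x)^{-4}dx=\gamma(\phi(V))\le\tfrac13.\tag{12}
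$$
So both estimators have loss at most $(1+\sqrt{\tau_A})^2$. We show that the ratios $r(\hat\Omega^\star,A)/R(\tau_A)$ and $r(\hat\Omega_1,A)/M(\tau_A)$ have upper limit at most one along three kinds of sequences.

*Case 1: $\tau_A\to\infty$.* The bound on the loss suffices.

*Case 2: a regular sequence with limit $\tau$.* For $0\le u\le1$, the set $\{v:\phi(v)>u\}$ has mass $(1-u)^2$ under $\nu$. Since $\int\sqrt v\,\nu(v)\,dv<\infty$, Lemma 6.3(d) and dominated convergence give
$$
E\langle\hat\Omega^\star,A^{-1}\rangle\to\int_0^\infty\min\{\phi(v),\tau\}\,\nu(v)\,dv=\gamma(\tau).
$$
By (12) and Lemma 6.3(a), $\limsup E\|\hat\Omega^\star\|^2\le\gamma(\tau)$. Expanding the loss,
$$
\limsup r(\hat\Omega^\star,A)\le\tau-2\gamma(\tau)+\gamma(\tau)=R(\tau).
$$
For the MELO, put $\bar v=\min\{1,\bar V\}$. Inequality (5) and Lemma 6.3 give
$$
\limsup r(\hat\Omega_1,A)\le\tau-2\phi(\bar v)+\bar v=M(\tau).
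$$

*Case 3: $\tau_A\to0$.* Here $R(\tau_A)\sim M(\tau_A)\sim\tau_A^2$. Take $t=\tau_A^{-1/4}$. Lemma 6.1(b) gives $\mu\le(1+o(1))\tau_A$, so $w\sim t$. Since $\epsilon_A^2\le\tau_A$, parts (a) and (c) of that lemma give
$$
E\|B_t-A^{-1}\|^2\le\kappa\mu^2+9w^2\tau_A^3\le(1+o(1))\tau_A^2.\tag{13}
$$

Let $\mathcal E=\{m(t)\le3\tau_A\}$. Eventually $E\log m\le\log\mu\le\log(2\tau_A)$. Concentration of $\log m$ gives
$$
P(\mathcal E^c)\le\exp\{-t\log^2(3/2)/2\}=o(\tau_A^2).
$$
The losses are bounded, so $\mathcal E^c$ contributes $o(\tau_A^2)$ to either risk. On $\mathcal E$ we have $s_k^2+t\ge1/(3\tau_A)$ for all $k$. Hence eventually $s_k^2\ge t$ for all $k$, and $V\le2m(t)\le6\tau_A$.

For every $x\ge0$, comparison of singular values gives $\|B_x-Y^{-1}\|\le\sqrt V\min\{1,xV\}$. For $v>V$, integration by parts gives
$$
1=\int x\{v-m(x)\}f_v(x)\,dx\ge(v-V)\int xf_v(x)\,dx.
$$
Consequently, for every $v>0$,
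$$
\|\hat\Omega_v-Y^{-1}\|\le\sqrt V\min\{1,2V/v\}\le2V^{5/4}v^{-3/4}.
$$
Since $\int v^{-3/4}\nu(v)\,dv<\infty$, each of $\hat\Omega_1$, $\hat\Omega^\star$ and $B_t$ is within $O(\tau_A^{5/4})$ of $Y^{-1}$ on $\mathcal E$. Together with (13), this shows that both risks are at most $(1+o(1))\tau_A^2$.

*Conclusion.* Let $1+\eta(e)$ be the supremum of one and of the two ratios, over all models with $\epsilon_A\le e$. Every sequence with $\epsilon_A\to0$ has a subsequence covered by one of the three cases, so $\eta(e)\to0$. The bound on the loss shows that the ratios are bounded when $\tau_A$ is bounded away from zero. Case 3 then shows that they are bounded over all models. $\square$

### 6.4 Proof of Proposition 2.3

The functions $R$ and $M$ are increasing, so the upper bounds follow from Proposition 2.2. We prove the lower bounds.

*Step 1: block matrices.* Fix $J\ge2$ and positive numbers $\delta_1,\dots,\delta_J$ with sum $\tau$. Put $L=(n\epsilon_n^2)^{1/J}$, which tends to infinity, and
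$$
n_j=\lfloor nL^{1-j}\rfloor\quad(2\le j\le J),\qquad n_1=n-\sum_{j\ge2}n_j.
$$
Then $n_{j+1}/n_j\to0$ and $n_J\sim L/\epsilon_n^2$. Let $P_j$ be the projections onto consecutive blocks of $n_j$ coordinates, and put
$$
D=\sum_jd_jP_j,\qquad d_j^2=n_j/\delta_j.
$$
We have $\tau_D=\tau$ and $\epsilon_D=o(\epsilon_n)$. Thus the sequence is regular, and $D\in\mathcal A_n$ for large $n$.

Put $u_0=0$ and $u_i=\min\{1,\delta_1+\dots+\delta_i\}$. For $1\le i<J$ put $t_i=\sqrt{n_in_{i+1}}$. When $A=D$, we have $F(ct_i)\to\delta_1+\dots+\delta_i$ for every $c>0$. Lemma 6.2 gives
$$
\phi(\mu(ct_i))\to u_i\qquad(c>0).\tag{14}
$$

Let $i<j$, so that $d_j^2/t_i\to0$. For $t=ct_i$ and a coordinate $l$ in block $j$, Lemma 6.1(b) gives, uniformly in $l$,
$$
E(tQ_t)_{ll}=\frac{1+\theta_l}{1+\mu(t)}\cdot\frac{w}{d_j^2+w}\to1-u_i.\tag{15}
$$
By Lemma 6.1(a) and $q_l\le1/t$, each entry of $tQ_t$ has variance at most $2/t$. Since $EQ_t$ is diagonal and $n_j/t_i\to0$,
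$$
E\|P_j\,t_iQ_{t_i}P_j-(1-u_i)P_j\|^2\le o(n_j)+2n_j^2/t_i=o(n_j).\tag{16}
$$

*Step 2: the MELO.* If $\tau\le1/2$, Proposition 2.5(a) gives $r(\hat\Omega_1,D)\to M(\tau)$. The proof of that proposition uses only Sections 6.1 and 6.2.

If $\tau>1/2$, take $J=2$ and $\delta_1=1/2$. By (14) and Lemma 6.2, $m(t_1)$ and $m(2t_1)$ both tend to one in probability. Moreover,
$$
0\le m(t_1)-\|B_{t_1}\|^2=t_1\operatorname{tr}Q_{t_1}^2\le2\{m(t_1)-m(2t_1)\}.
$$
Lemma 6.3(c) and (d) now give $\|\hat\Omega_1\|^2\xrightarrow{p}1$ and $\langle\hat\Omega_1,D^{-1}\rangle\xrightarrow{p}1/2$. The loss is bounded, so $r(\hat\Omega_1,D)\to\tau=M(\tau)$.

*Step 3: a Bayes risk.* From now on take $\delta_j=\delta=\tau/J$. Give $A=UDW^T$ the prior under which $U$ and $W$ are independent Haar orthogonal matrices. It is supported on $\mathcal A_n$ for large $n$. With $H(Y)=E[A^{-1}\mid Y]$, the minimax risk is at least the Bayes risk $\tau-E\|H\|^2$.

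Invariance of the prior gives $H(O_1YO_2^T)=O_2H(Y)O_1^T$ for all orthogonal $O_1,O_2$. Write the singular value decomposition as $Y=\sum_ks_ky_kx_k^T$. The pair $O_1=I-2y_ky_k^T$, $O_2=I-2x_kx_k^T$ leaves $Y$ fixed. Hence $x_k^THy_l=0$ for $k\ne l$. By Jensen's inequality and orthogonal invariance,
$$
E\|H\|^2\le E\sum_k(x_k^TA^{-1}y_k)^2=E_D\Big\|\sum_{j=1}^Jz^{(j)}\Big\|^2,\tag{17}
$$
where $z^{(j)}\in\mathbb R^n$ has coordinates $x_k^TP_jy_k/d_j$. All remaining expectations are taken at $A=D$.

We have $\|z^{(i)}\|_\infty\le1/d_i$, and the Cauchy–Schwarz inequality gives $\|z^{(j)}\|_1\le n_j/d_j$. For $i<j$, therefore,
$$
|\langle z^{(i)},z^{(j)}\rangle|\le\frac{n_j}{d_id_j}=\delta\sqrt{n_j/n_i}\to0.\tag{18}
$$

*Step 4: the contribution of one block.* Fix $j$, and put $\alpha_k=\|P_jx_k\|^2\in[0,1]$. We have $(x_k^TP_jy_k)^2\le(\|P_jx_k\|^4+\|P_jy_k\|^4)/2$. Since $Y^T$ has the same law as $Y$,
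$$
E\|z^{(j)}\|^2\le\frac{\delta}{n_j}E\sum_k\alpha_k^2.\tag{19}
$$

Put $K_0=I$, $K_i=t_iQ_{t_i}$ for $1\le i<j$, and $K_j=0$. Put $\Delta_i=K_{i-1}-K_i$ for $1\le i\le j$. For large $n$ the $t_i$ are decreasing, so the $\Delta_i$ are positive semidefinite. They sum to $I$. Let $K_{i,k}$ and $\Delta_{i,k}$ be the eigenvalues of these matrices at the eigenvector $x_k$. Then
$$
\|P_j\Delta_iP_j\|^2=\sum_{k,l}\Delta_{i,k}\Delta_{i,l}(x_k^TP_jx_l)^2\ge\sum_k\Delta_{i,k}^2\alpha_k^2,
$$
and
$$
1-\sum_{i=1}^j\Delta_{i,k}^2=2\sum_{i=1}^{j-1}\Delta_{i,k}K_{i,k}\le2\sum_{i=1}^{j-1}(1-K_{i,k})K_{i,k}.
$$
Multiply the last display by $\alpha_k^2$, use $\alpha_k^2\le\alpha_k$ on its right side, and sum over $k$. This gives
$$
\sum_k\alpha_k^2\le\sum_{i=1}^j\|P_j\Delta_iP_j\|^2+2\sum_{i=1}^{j-1}\operatorname{tr}\{P_jK_i(I-K_i)\}.\tag{20}
$$

Comparing eigenvalues, $tQ_t(I-tQ_t)\preceq2(2tQ_{2t}-tQ_t)$. By (15) with $c=1$ and $c=2$, the second sum in (20) has expectation $o(n_j)$. Applying (16) to the first sum,
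$$
\limsup_{n\to\infty}\frac1{n_j}E\sum_k\alpha_k^2\le(1-u_{j-1})^2+\sum_{i=1}^{j-1}(u_i-u_{i-1})^2\le(1-u_{j-1})^2+\delta.
$$

*Step 5: summing the blocks.* Combining this bound with (17), (18) and (19),
$$
\limsup_{n\to\infty}E\|H\|^2\le\sum_{j=1}^J\delta\,\{1-(j-1)\delta\}_+^2+\tau\delta.
$$
As $J\to\infty$, the right side tends to the integral $\gamma(\tau)$ in (6). So the lower limit of the minimax risk is at least $\tau-\gamma(\tau)=R(\tau)$. $\square$

### 6.5 Proof of Corollary 2.4

On the intervals $(0,1/2]$, $[1/2,1]$ and $[1,\infty)$, the ratio $M/R$ equals, respectively,
$$
\frac1{(1-\tau)(1-\tau/3)},\qquad\frac1{\tau(1-\tau/3)},\qquad\frac{\tau}{\tau-1/3}.
$$
The first expression increases strictly from $1$ to $12/5$. The second decreases strictly to $3/2$, and the third decreases strictly toward $1$. $\square$

### 6.6 Proof of Proposition 2.5

Let $\tau<1$ and choose $v\ge\bar V$, so that $\bar v=\bar V$. Lemma 6.3, with $t'=0$ in part (c), gives
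$$
\|\hat\Omega_v-Y^{-1}\|\xrightarrow{p}0,\qquad\|Y^{-1}\|^2\xrightarrow{p}\frac\tau{1-\tau},\qquad\langle Y^{-1},A^{-1}\rangle\xrightarrow{p}\tau.\tag{21}
$$
The minimum in (b) equals $\tau_A-\langle Y^{-1},A^{-1}\rangle^2/V$. It tends in probability to $\tau-\tau(1-\tau)=\tau^2$, which proves (b).

Now let $\tau\le1/2$, so that we may take $v=1$. By (21), the loss of $\hat\Omega_1$ tends in probability to $\tau^2/(1-\tau)$. The loss is bounded, so the risk has the same limit.

By Lemma 6.3(a) and (c), $\|\hat\Omega_1-B_{t_0}\|\xrightarrow{p}0$. Its second moment is at most $2+2\mu(t_0)$, which is bounded, so its mean tends to zero. At $t=t_0$ we have $w=O(1/\epsilon_A)$, and Lemma 6.1(c) gives $\|EB_{t_0}-A^{-1}\|\to0$. Thus the bias of $\hat\Omega_1$ vanishes, and $S$ has the same limit as the risk.

It remains to treat $\hat S$. From (4), $\partial_{kl}f_1(t)=2(B_t-\hat\Omega_1)_{lk}f_1(t)$. Together with (10), this gives
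$$
\partial_{kl}(\hat\Omega_1)_{ij}=\int\Big\{t(Q_t)_{il}(\tilde Q_t)_{kj}-(B_t)_{ik}(B_t)_{lj}+2(B_t-\hat\Omega_1)_{ij}(B_t-\hat\Omega_1)_{lk}\Big\}f_1(t)\,dt.
$$
Put $\Lambda=\int(V-m)f_1$, which tends to zero in probability by Lemma 6.3(a) and (b). We bound the three terms in the Euclidean norm over $(i,j,k,l)$, using (8).

- The first has norm at most $\int t\operatorname{tr}(Q_t^2)f_1\le\Lambda$.
- The second is within $2\sqrt{V\Lambda}$ of the array $-(Y^{-1})_{ik}(Y^{-1})_{lj}$, whose norm is $V$.
- The third has norm at most $2\int\|B_t-\hat\Omega_1\|^2f_1\le2\int\|B_t-Y^{-1}\|^2f_1\le2\Lambda$.

Hence $\hat S^{1/2}-V\xrightarrow{p}0$, and (21) gives the stated limit. $\square$

### 6.7 Proof of Proposition 2.6

Put $\lambda=\hat\sigma^2/\sigma^2$. The estimator $\hat\Omega_v$ depends on $(\sigma,v)$ only through $\sigma^2/v$. Therefore $\tilde\Omega=\int\hat\Omega_v\,\lambda\nu(\lambda v)\,dv$, and (5) gives
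$$
\|\tilde\Omega-\hat\Omega^\star\|\le\psi(\lambda):=\int_0^\infty\sqrt v\,|\lambda\nu(\lambda v)-\nu(v)|\,dv.
$$
The function $\psi$ does not depend on $n$ or $A$. It is continuous, vanishes at $1$, and is at most a constant times $1+\lambda^{-1/2}$. As $d\to\infty$, $\lambda\xrightarrow{p}1$ and $E\lambda^{-2}=d^2/\{(d-2)(d-4)\}$ stays bounded. So $E\psi(\lambda)^2\to0$. The last assertion follows from the triangle inequality in $L^2$ and Proposition 2.3. $\square$
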